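\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{{\mathcal{A}}}
\def\B{{\mathcal{B}}}
\def\W{{\mathcal{W}}}
\def\X{{\mathcal{X}}}
\def\II{{\mathcal{I}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathbb{F}}}
\def\tr{\mathop{\rm tr}}
\def\ee{{\bf e}}
\def\g{{\bf g}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}

\title{\bf Biquadratic Tensors, One-Sided Semidefinite Relaxations and Their Worst-Case Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix flattening of an $m\times n\times m\times n$ biquadratic tensor, $m\le n$, determines its nuclear norm within a factor $m$. We study how much can be gained by using a larger semidefinite program. We consider all one-sided relaxations, which lift the $m$-dimensional variable to an arbitrary positive semi-definite matrix of order $k$ and do not lift the other variable. They include every level of the real Doherty--Parrilo--Spedalieri hierarchy in the $m$-dimensional variable, and every test by positive maps on that side. Let $\varepsilon>0$, let $m$ be large, $k\ge m$ and $\log n\ge C_\varepsilon\log^6m\log k$. We show that every such relaxation overestimates the spectral norm of some positive semi-definite biquadratic tensor by a factor of at least $m^{1-\varepsilon}/\log k$. Sums of squares attain the factor $1+m\log m/\log k$. Thus, for such $n$, the best ratio at every size is determined up to a factor $m^{\varepsilon}\log m$ and a constant. We derive corresponding lower bounds for the nuclear norm and for entanglement detection. Finally, for all $m\le n$, we show that the nuclear norm of a biquadratic tensor can exceed that of its flattening by a factor of order $\min\{m,m^{1/2}n^{1/4}\}$.
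\end{abstract}

\section{Introduction}

Tensors and matrices are real below, except where complex ones are explicitly introduced. The dimensions $m$ and $n$ satisfy $m\le n$, and $\circ$ stands for the outer product.

\begin{definition}
A tensor $\B=(b_{i_1j_1i_2j_2})\in\Re^{m\times n\times m\times n}$ is biquadratic if its entries are unchanged by exchanging $i_1$ with $i_2$, and by exchanging $j_1$ with $j_2$. These tensors form the space $BQ(m,n)$. For $\x\in\Re^m$, let $\B(\x)$ be the symmetric $n\times n$ matrix with
$$\y^\top\B(\x)\y=\langle\B,\x\circ\y\circ\x\circ\y\rangle\qquad(\y\in\Re^n).$$
We call $\B$ positive semi-definite if $\B(\x)\succeq0$ for all $\x$. The identity tensor $\II$ is given by $\II(\x)=\|\x\|_2^2I$.
\end{definition}

The spectral norm $\|\cdot\|_S$ of a tensor is its largest inner product with an outer product of unit vectors. The nuclear norm $\|\cdot\|_*$ is the dual norm. Qi, Hu and Zhang \cite{QHZ19} showed that $\|\B\|_S$ is the maximum of $|\y^\top\B(\x)\y|$ over unit vectors when $\B\in BQ(m,n)$. For a positive semi-definite tensor, this is the largest M-eigenvalue. They also proved that
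\begin{equation}\label{flat}
\|M(\A)\|_*\le\|\A\|_*\le m\|M(\A)\|_*\qquad(\A\in BQ(m,n)),
\end{equation}
where $M(\A)$ is the flattening with rows $(i_1,j_1)$ and columns $(i_2,j_2)$, and they asked about the sharpness of the second inequality.

Both norms are NP-hard to compute, see \cite{FL18,LNQY09}. An attractive feature of (\ref{flat}) is that its factor depends on the smaller dimension only. Several stronger semidefinite bounds share this feature. They treat $\B(\x)$ as a matrix of arbitrary order and put all their effort into the variable $\x$. The main example is the hierarchy of Doherty, Parrilo and Spedalieri \cite{DPS04}, whose convergence does not depend on $n$ \cite{FF21,NOP09}. The positive map tests of entanglement theory are also of this kind. We call such relaxations one-sided. Behind the question in \cite{QHZ19} there is then a broader one. Can any one-sided relaxation of moderate size improve the exponent of $m$?

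We show that none can. A one-sided relaxation whose matrix variable has order $kn$, $k\ge m$, has worst-case ratio at least $m^{1-\varepsilon}/\log k$ for the spectral norm, provided that $m$ is large and $\log n\ge C_\varepsilon\log^6m\log k$. Hence a ratio $m^{1-\delta}$ for all $n$ requires $k\ge\exp(m^{\delta-o(1)})$, and the sum-of-squares hierarchy is nearly optimal in this class at every size. The hard tensors are contractions of third order tensors with themselves. The theorem does not cover the case $n=m$, or relaxations which also lift $\y$.

To our knowledge, the best published lower bounds on this ratio are of order $\sqrt m$, even at the first level. They come from random tensors \cite{AS06,HSS15}. A similar square root separates the lower and upper bounds for forms on one sphere in \cite{BGGLT17}. Sharp ratios for linear programs on the moments were found by Ghosh \cite{Gh26}. The size lower bounds for semidefinite descriptions of separable states in \cite{GHR26,HNW19} concern additive errors, and the lower bound on the number of positive maps in \cite{AS17} concerns a constant amount of noise. Johnston and Lovitz \cite{JL26} constructed states which pass the first level and have almost maximal Schmidt number. That is a rank rather than a norm.

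Our proof follows the recent method of \cite{BI26} for lower bounds on semidefinite formulations, which combines approximation by positive semi-definite polynomials with bounded independence. See also \cite{KL26,LRS15}. A lower bound on the total size of a formulation does not suffice here, because $n$ is far larger than $k$. We therefore need a comparison argument in which $n$ plays no role, and a family of tensors for which it yields a nearly linear ratio.

In Section 2, we define one-sided relaxations, give the upper bound and state the main theorem. In Section 3, we prove the approximation theorem that we need. In Section 4, we use it to compare random tensors with planted ones. In Section 5, we construct the tensors and prove the main theorem. In Section 6, we turn to the nuclear norm. There we also give a lower bound for the best factor in (\ref{flat}) in every format, which is of order $n^{3/4}$ for $m=n$. Section 7 lists some open questions.

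Vectors in $\Re^m$ and $\Re^n$ are written in bold, matrices in capitals, and tensors in calligraphic type. The Frobenius norm is $\|\cdot\|_F$, the Kronecker product is $\otimes$, and $\log$ is the natural logarithm. Implied constants are absolute unless a subscript is shown.

\section{One-Sided Relaxations of the Spectral Norm}

\begin{definition}
A lift of size $k$ is any map $\Lambda$ from the unit sphere of $\Re^m$ to the positive semi-definite $k\times k$ matrices. A tensor $\W\in BQ(m,n)$ is $\Lambda$-certified if there is a matrix $Z\succeq0$ of order $kn$ such that
\begin{equation}\label{cert}
\y^\top\W(\x)\y=\langle Z,\Lambda(\x)\otimes\y\y^\top\rangle
\end{equation}
for all unit $\x\in\Re^m$ and all $\y\in\Re^n$. The one-sided relaxation given by $\Lambda$ is
$$\lambda_\Lambda(\B):=\inf\{\lambda:\ \lambda\II-\B\mbox{ is $\Lambda$-certified}\},$$
where $\inf\emptyset=+\infty$.
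\end{definition}

No continuity or computability of $\Lambda$ is assumed. Condition (\ref{cert}) amounts to finitely many linear equations, so $\lambda_\Lambda(\B)$ is the value of a semidefinite program. If $\B$ is positive semi-definite, then $\lambda_\Lambda(\B)\ge\|\B\|_S$.

For $\Lambda(\x)=\x\x^\top$, the certified tensors are the sums of squares of bilinear forms. The resulting bound is at least as good as $\|M(\B)\|_S$. More generally, $\Lambda=\w\w^\top$ gives the sums of squares of functions which are linear in $\y$, with coefficients in the span of $k$ chosen functions $w_1(\x),\cdots,w_k(\x)$. Taking the monomials of degree $\ell$, we get a lift $\Lambda_\ell$ of size at most $m^\ell$. This is level $\ell$ of the real Doherty--Parrilo--Spedalieri hierarchy, in the dual form of \cite{FF21}. A positive linear map $\Phi$ gives the lift $\Phi(\x\x^\top)$. Lifts may be combined by direct sums, and padded with zeros.

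The following upper bound is a standard consequence of Reznick's averaging argument \cite{Re95}; compare \cite{NOP09}.

\begin{proposition}\label{upper}
If $\B\in BQ(m,n)$ is positive semi-definite, then
$$\lambda_{\Lambda_\ell}(\B)\le\left(1+{m\over2\ell}\right)\|\B\|_S.$$
Hence, for $k\ge m\ge2$, some lift of size $k$ has ratio at most $1+m\log m/\log k$ for all $n$.
\end{proposition}
{\bf Proof} Let $\|\B\|_S=1$, and let $\g$ be a standard Gaussian vector in $\Re^m$. For unit $\x$, we have $\E(\g^\top\x)^{2\ell}\g\g^\top=(2\ell-1)!!\,(I+2\ell\x\x^\top)$. Therefore,
$$\left(1+{m\over2\ell}\right)I-\B(\x)={\E(\g^\top\x)^{2\ell}\left(\|\g\|_2^2I-\B(\g)\right)\over2\ell\,(2\ell-1)!!}+{\|\x\|_2^{2\ell}\over2\ell}\sum_{i=1}^m\B(\ee_i),$$
where $\ee_i$ are the coordinate vectors. The right side is an integral of squares of forms of degree $\ell$ times positive semi-definite matrices. This is a $\Lambda_\ell$-certificate. For the last claim, take $\ell=\lfloor\log k/\log m\rfloor$.
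\qed

Our main theorem says that no lift does much better.

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ with the following property. Suppose that
\begin{equation}\label{range}
m\ge C_\varepsilon,\qquad k\ge m,\qquad\log n\ge C_\varepsilon\log^6m\,\log k.
\end{equation}
Then for every lift $\Lambda$ of size $k$, there is a nonzero positive semi-definite $\B\in BQ(m,n)$ such that
$$\lambda_\Lambda(\B)\ge{m^{1-\varepsilon}\over\log k}\,\|\B\|_S.$$
Moreover, $\B(\x)=(x_1H_1+\cdots+x_mH_m)^2$ for some symmetric matrices $H_1,\cdots,H_m$.
\end{theorem}

Here $\|\B\|_S$ is the square of the spectral norm of the third order tensor with slices $H_i$. So the bound $\lambda_\Lambda(\B)^{1/2}$ for that norm is too large by a factor of at least $(m^{1-\varepsilon}/\log k)^{1/2}$. The next three sections prove the theorem.

\section{Approximation by Positive Semi-Definite Polynomials}

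Let $\Omega$ be a finite set, and let $b$ be uniform on $\Omega^h$. A matrix-valued function $A$ on $\Omega^h$ has the orthogonal Efron--Stein decomposition $A=\sum_JA_J$, over $J\subseteq\{1,\cdots,h\}$. Here $A_J$ depends only on the coordinates in $J$, and has mean zero in each of them. Put $A^{(j)}=\sum_{|J|=j}A_J$. We say that $A$ has degree at most $d$ if $A^{(j)}=0$ for $j>d$. Equivalently, $A$ is a sum of functions of at most $d$ coordinates each. If $A$ has $p$ columns, let
$$|A|_q:=\left(\E\,{1\over p}\tr\left(A(b)^\top A(b)\right)^{q/2}\right)^{1/q}.$$
The noise operator is $(T_\rho A)(b)=\E A(b')$, where each coordinate of $b'$ is independently kept from $b$ with probability $\rho$, and is drawn afresh otherwise.

\begin{theorem}\label{approx}
For every integer $L\ge2$, there are $\rho\in[e^{-41},1]$ and an integer $d\ge2$, with $d=O(L\log^5L)$, such that the following holds for all $\Omega$, $h$ and $p$. If $F$ maps $\Omega^h$ to symmetric $p\times p$ matrices and $0\preceq F\preceq I$, then there is a function $P$ of degree at most $d$ such that $P(b)\succeq0$ for all $b$, and
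$$|P-T_\rho F|_2\le5\cdot2^{-L}.$$
\end{theorem}

An approximation theorem of this type on the Boolean cube is Theorem 3.4 of \cite{BI26}. The idea of spending noise on a factorization with small relative error, and then squaring, comes from there. We need constants which depend neither on $\Omega$ nor on $p$, so we give a full proof. We begin with a known lemma, compare \cite{Pi82,St70}.

\begin{lemma}\label{stein}
For every $A$ and $j$, we have $|A^{(j)}|_8\le e^{8j}|A|_8$.
\end{lemma}
{\bf Proof} Allow complex matrices, and put $S_wA=\sum_je^{-jw}A^{(j)}$. This is a contraction for $|\cdot|_\infty$ if $w\ge0$, and for $|\cdot|_2$ if ${\rm Re}\,w\ge0$. Up to normalization, $|\cdot|_q$ is the Schatten norm on block diagonal matrices. So Stein's interpolation theorem applies to $\zeta\mapsto S_{r\exp({\rm i}\phi\zeta)}$, where $r>0$ and $|\phi|\le\pi/2$. At $\zeta=1/4$, it shows that $S_w$ is a contraction for $|\cdot|_8$ if $|\arg w|\le\pi/8$. This includes $w=8+{\rm i}\phi$ for $|\phi|\le\pi$. Now use
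$$A^{(j)}={e^{8j}\over2\pi}\int_{-\pi}^{\pi}e^{{\rm i}j\phi}S_{8+{\rm i}\phi}A\,d\phi.$$
\qed

{\bf Proof of Theorem \ref{approx}.} We first describe how noise acts on a factor. Fix $\sigma\in(0,1)$. Let $\omega=(S,c)$, where $S$ contains each index independently with probability $\sigma$, and $c$ is uniform on $\Omega^h$. Let $b^\omega$ agree with $c$ on $S$ and with $b$ elsewhere. Let $\widehat A(b)$ be the matrix obtained by stacking the blocks $\sqrt{\Pr(\omega)}\,A(b^\omega)$ vertically. Then
$$\widehat A^\top\widehat A=T_{1-\sigma}(A^\top A).$$
Let $\Pi_u$ be the orthogonal projection which, for each $S$, keeps the part of degree at most $u$ in $c$. It multiplies $\widehat A(b)$ on the left, and does not depend on $b$. For fixed $S$, the functions $A_J(b^\omega)$ of $(b,c)$ are orthogonal. Each has pure degree $|J\cap S|$ in $c$ and $|J\setminus S|$ in $b$. Hence
\begin{align}
|(I-\Pi_u)\widehat A|_2^2&=\sum_J\Pr(|J\cap S|>u)\,|A_J|_2^2,\label{tail1}\\
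|(\Pi_u\widehat A)^{(j)}|_2^2&=\sum_J\Pr(|J\cap S|\le u,\ |J\setminus S|=j)\,|A_J|_2^2.\label{tail2}
\end{align}

{\it Step 1. An iteration.} Put
$$\delta=2^{-L},\quad R=2\lceil\log_2L\rceil,\quad\sigma={1\over2R},\quad\Delta=24LR^4,\quad\eta=\delta^{3R}.$$
Let $F_0=\delta I+(1-\delta)F$ and $F_{r+1}=T_{1-\sigma}F_r$, so that $\delta I\preceq F_r\preceq I$. Let $\theta_0=\sqrt\delta$ and $\theta_{r+1}=(1-(1-\theta_r)^2)^{1/2}$. Then $\theta_{r+1}\ge\sqrt{\theta_r}$ and $1-\theta_{r+1}\le(1-\theta_r)^2$. The first inequality gives $\theta_{R/2}\ge1/2$, and then the second gives $1-\theta_R\le\delta$.

We construct $A_0,\cdots,A_R$ such that, at every point,
\begin{equation}\label{inv}
\theta_r^2F_r\preceq A_r^\top A_r\preceq F_r.
\end{equation}
Let $e_r$ be the $|\cdot|_2$-norm of the part of $A_r$ of degree greater than $2r\Delta$. We start with $A_0=\sqrt\delta I$ and $e_0=0$.

Suppose that $A_r$ is given, $r<R$, and write $\theta=\theta_r$. At each point, take the polar decomposition $A_rF_r^{-1/2}=VH$, where $V^\top V=I$ and $\theta I\preceq H\preceq I$. Put $B=VF_r^{1/2}$ and $D=B-{2\over1+\theta}A_r$. Then
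$$B^\top B=F_r,\qquad D^\top D\preceq\left({1-\theta\over1+\theta}\right)^2F_r.$$
Let $\Pi=\Pi_u$ with $u=(2r+1)\sigma\Delta$, and put $Y=\Pi\widehat B$ and $E=(I-\Pi)\widehat A_r$. The matrix $F_{r+1}-Y^\top Y$ is the Gram matrix of
$$(I-\Pi)\widehat B=(I-\Pi)\widehat D+{2\over1+\theta}E.$$
Apply $\|\uu+\vv\|_2^2\le(1+a)\|\uu\|_2^2+(1+a^{-1})\|\vv\|_2^2$ with $1+a=(1+\theta)^2$. This gives
\begin{equation}\label{newton}
0\preceq F_{r+1}-Y^\top Y\preceq(1-\theta)^2F_{r+1}+{2\over\theta}E^\top E.
\end{equation}
Let $X=F_{r+1}^{-1/2}Y^\top YF_{r+1}^{-1/2}$, and let $X'$ be the positive part of $\theta_{r+1}^2I-X$. Define
$$A_{r+1}=\begin{pmatrix}Y\\ (X')^{1/2}F_{r+1}^{1/2}\end{pmatrix}.$$
The eigenvalues of $X+X'$ lie in $[\theta_{r+1}^2,1]$. So (\ref{inv}) holds for $r+1$. By (\ref{newton}),
$$\theta_{r+1}^2I-X\preceq{2\over\theta}F_{r+1}^{-1/2}E^\top EF_{r+1}^{-1/2}.$$
As $\theta\ge\delta$, this implies $\tr X'\le2\delta^{-2}\tr E^\top E$. Thus, the lower block of $A_{r+1}$ has $|\cdot|_2$-norm at most $\sqrt2\,\delta^{-1}|E|_2$.

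By Hoeffding's inequality, both $\Pr({\rm Bin}(2r\Delta,\sigma)>u)$ and $\Pr({\rm Bin}((2r+2)\Delta,\sigma)\le u)$ are at most $\exp(-\sigma^2\Delta/R)\le\eta^2$. Also $|A_r|_2\le1$ and $|B|_2\le1$. Hence (\ref{tail1}) gives $|E|_2\le e_r+\eta$. By (\ref{tail2}), the part of $Y$ of degree greater than $(2r+2)\Delta$ has norm at most $\eta$. Therefore,
$$e_{r+1}+\eta\le2\eta+\sqrt2\,\delta^{-1}(e_r+\eta)\le\delta^{-2}(e_r+\eta).$$
It follows that $e_R\le\delta^{-2R}\eta\le\delta$.

{\it Step 2. Truncation.} Put $d_0=2R\Delta$ and $\rho_0=e^{-38}/4$. Now use the stacking operation with $\sigma=1-\rho_0$, and let $G=\Pi_{d_0}\widehat A_R$. The matrix $T_{\rho_0}(A_R^\top A_R)-G^\top G$ lies between $0$ and $I$. By (\ref{tail1}), its mean normalized trace is at most $e_R^2$. So its $|\cdot|_2$-norm is at most $\delta$. Let $\rho=\rho_0(1-{1\over2R})^R\ge e^{-41}$. By (\ref{inv}), $1-\theta_R^2\le2\delta$ and $|F_0-F|_2\le\delta$, we have
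$$|G^\top G-T_\rho F|_2\le4\delta.$$

For $j>d_0$, only sets with $|J|\le2j$ contribute to (\ref{tail2}). Hence $|G^{(j)}|_2^2\le{2j\choose j}\rho_0^j\le e^{-38j}$. Since $G^\top G\preceq I$, Lemma \ref{stein} and H\"older's inequality give
$$|G^{(j)}|_4\le|G^{(j)}|_2^{1/3}|G^{(j)}|_8^{2/3}\le e^{-19j/3+16j/3}=e^{-j}.$$
Let $G_0=\sum_{j\le d_0}G^{(j)}$ and $P=G_0^\top G_0$. Then $|G-G_0|_4\le e^{-d_0}$, and
$$|P-G^\top G|_2\le2|G-G_0|_2+|G-G_0|_4^2\le3e^{-d_0}\le\delta.$$
The function $P$ is positive semi-definite, and has degree at most $d=2d_0=96LR^5$.
\qed

\section{Random Tensors and Planted Tensors}

A random point of $\Omega^h$ is called $r$-wise uniform if any $r$ or fewer of its coordinates are independent and uniform. A function of degree at most $r$ has the same mean at such a point as at a uniform point.

From now on, $L=\lceil\log_2(80k^8)\rceil$, and $\rho$ and $d$ are given by Theorem \ref{approx}. These numbers do not depend on $n$.

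\begin{proposition}\label{transfer}
Let $\Lambda$ be a lift of size $k\ge m\ge2$. Let $\B_b\in BQ(m,n)$, $b\in\Omega^h$, be positive semi-definite tensors with $\lambda_\Lambda(\B_b)\le m^2$, such that $b\mapsto\B_b$ has degree at most two. Let $(b^*,\x^*,\y^*)$ be a random triple with finitely many values, where $\x^*\in\Re^m$ and $\y^*\in\Re^n$ are unit vectors. Suppose that $b^*$ is $2d$-wise uniform, and
\begin{equation}\label{iso}
\E\left[\y^*(\y^*)^\top\mid b^*\right]=I/n.
\end{equation}
Then, for uniform $b$,
$$\E\,(\y^*)^\top(T_\rho\B)_{b^*}(\x^*)\,\y^*\le\E\,\lambda_\Lambda(\B_b)+3.$$
\end{proposition}
{\bf Proof} For a symmetric matrix $Z$ of order $kn$ with $n\times n$ blocks $Z_{\alpha\beta}$, put $Z[\x]=\sum_{\alpha,\beta}\Lambda(\x)_{\alpha\beta}Z_{\alpha\beta}$. This matrix is symmetric, and $\y^\top Z[\x]\y$ is the right side of (\ref{cert}). For each $b$, choose $\lambda_b\le\lambda_\Lambda(\B_b)+1$ and $Z_b\succeq0$ with
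\begin{equation}\label{ident}
\lambda_bI-\B_b(\x)=Z_b[\x].
\end{equation}
Then $0\le\lambda_b\le2k^2$.

We first normalize these certificates. Let $\Xi$ be the set of values of $\x^*$. Let $W$ be the space of functions on $\Xi$ spanned by the entries of $\x\x^\top$ and $\Lambda(\x)$. It contains the constants, and has dimension $s\le2k^2$. Take a basis $w_1,\cdots,w_s$ of $W$, and choose $\x_1,\cdots,\x_s\in\Xi$ to maximize $|\det(w_i(\x_j))|$. By Cramer's rule, there are coefficients $c_j(\x)$ such that
\begin{equation}\label{interp}
w(\x)=\sum_{j=1}^sc_j(\x)w(\x_j),\qquad|c_j(\x)|\le1\qquad(w\in W,\ \x\in\Xi).
\end{equation}
In particular, $\Lambda(\x)\preceq\bar\Lambda:=\sum_j\Lambda(\x_j)$ on $\Xi$. Replace $\Lambda$ by $\bar\Lambda^{-1/2}\Lambda\bar\Lambda^{-1/2}$, using the pseudo-inverse, and replace $Z_b$ by $(\bar\Lambda^{1/2}\otimes I)Z_b(\bar\Lambda^{1/2}\otimes I)$. On $\Xi$, equation (\ref{ident}) still holds, and now $0\preceq\Lambda(\x)\preceq I$. The $k$ diagonal blocks of the new $Z_b$ add up to
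$$\sum_j(\lambda_bI-\B_b(\x_j))\preceq4k^4I.$$
Hence $0\preceq Z_b\preceq4k^5I$.

Apply Theorem \ref{approx} to $Z_b/(4k^5)$ and to $\lambda_b/(4k^5)$. We get $P_b\succeq0$ and $\mu_b\ge0$, both of degree at most $d$ in $b$, such that $|P-T_\rho Z|_2$ and $|\mu-T_\rho\lambda|_2$ are at most $20k^52^{-L}$. For $\x\in\Xi$, let
$$E_b(\x)=\mu_bI-P_b[\x]-(T_\rho\B)_b(\x).$$
By (\ref{ident}), we have $E_b(\x)=(\mu-T_\rho\lambda)_bI-(P-T_\rho Z)_b[\x]$. The Cauchy--Schwarz inequality gives $\|Z[\x]\|_F/\sqrt n\le k\|Z\|_F/\sqrt{kn}$ for every $Z$. Therefore,
\begin{equation}\label{res}
\left(\E\,{1\over n}\tr E_b(\x_j)^2\right)^{1/2}\le40k^62^{-L}\qquad(j=1,\cdots,s).
\end{equation}
The function $\tr E_b(\x_j)^2$ has degree at most $2d$. So (\ref{res}) also holds with $b^*$ in place of $b$.

The entries of $E_b(\cdot)$ belong to $W$. Write ${\rm abs}(E)=(E^2)^{1/2}$. By (\ref{interp}), (\ref{iso}) and (\ref{res}),
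$$\begin{aligned}
\E\left|(\y^*)^\top E_{b^*}(\x^*)\y^*\right|&\le\sum_j\E\,(\y^*)^\top{\rm abs}(E_{b^*}(\x_j))\,\y^*\\
&=\sum_j\E\,{1\over n}\tr{\rm abs}(E_{b^*}(\x_j))\le80k^82^{-L}\le1.
\end{aligned}$$
Finally, $P_{b^*}[\x^*]\succeq0$ and $\E\mu_{b^*}=\E\mu_b\le\E\lambda_b+1\le\E\lambda_\Lambda(\B_b)+2$. The claim now follows from the definition of $E_b$.
\qed

\section{Biquadratic Tensors from Pauli Matrices}

We need a family whose typical member has a small spectral norm, but whose planted members have a large one. The combinatorial part of our construction follows the constructions of large gaps for the independent set problem from random constraints and codes \cite{Fe97,Tu09}. Commuting matrices take the place of independent sets. A related link between commutation and operator norms appears in \cite{OTY25}.

Fix $\varepsilon\in(0,1)$, let $m$ be large in terms of $\varepsilon$, and suppose that $m\le k\le e^m$. Then $d=O(\log^5m\log k)$. Choose $\tau\in(0,1)$ with $(2e/\tau)^\tau\le(3/2)^{\varepsilon/4}$, and put
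$$Q=\lceil\log m/\log(3/2)\rceil,\qquad t=\lfloor\tau Q\rfloor.$$
Take a maximal subspace of $\F_3^Q$ which has no nonzero vector of weight at most $t$. By maximality, every vector is within distance $t$ of it. Let $C$ be its dual code. Then a uniform element of $C$ is $t$-wise uniform, and
$$K:=|C|\le\sum_{j\le t}{Q\choose j}2^j\le(2e/\tau)^{\tau Q}\le2m^{\varepsilon/4}.$$
Put
$$h=\lfloor m/K\rfloor,\qquad q=2d\,\lceil81^{Q/t}\rceil,\qquad N=Qq=O_\varepsilon(\log^6m\log k).$$
Note that $h\le(3/2)^Q$. Arrange $N$ sites in $Q$ rows of length $q$.

\begin{lemma}\label{supports}
There are sets $\Gamma_1,\cdots,\Gamma_h$, each with one site in every row, with the following property. In every nonempty subfamily of at most $2d$ of them, some member shares at most $t$ sites with the union of the others.
\end{lemma}
{\bf Proof} Choose all sites independently and uniformly in their rows. Fix a subfamily of $r\le2d$ sets, and reveal its $rQ$ choices in order. Given the past, each choice repeats an earlier site with probability at most $2d/q$. If every member shares more than $t$ sites, then there are at least $rt/2$ repeats. Hence the probability of failure is at most
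$$\sum_{r\ge1}\left(h\,2^Q(2d/q)^{t/2}\right)^r\le\sum_{r\ge1}3^{-Qr}<1.$$
\qed

Fix such sets. Attach a copy of $\mathbb{C}^2$ to each site, and index the three Pauli matrices by $\F_3$:
$$\sigma_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\sigma_1=\begin{pmatrix}0&-{\rm i}\\{\rm i}&0\end{pmatrix},\quad\sigma_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Let $\Omega=\F_3^Q$. For $a\in\Omega$, let $U_e(a)$ be the Kronecker product which has $\sigma_{a_i}$ at the site of $\Gamma_e$ in row $i$, and the identity outside $\Gamma_e$. It is Hermitian, and its square is $I$. We identify $\mathbb{C}^{2^N}$ with $\Re^{n_0}$, where $n_0=2^{N+1}$. Hermitian matrices then become real symmetric matrices.

Index $hK$ of the coordinates of $\x\in\Re^m$ by the pairs $(e,c)$ with $1\le e\le h$ and $c\in C$. For $b\in\Omega^h$, define $\B_b\in BQ(m,n_0)$ by
\begin{equation}\label{family}
\B_b(\x)=H_b(\x)^2,\qquad H_b(\x)=\sum_{e=1}^h\sum_{c\in C}x_{e,c}\,U_e(b_e+c).
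\end{equation}
These tensors are positive semi-definite, $1\le\|\B_b\|_S\le m$, and $b\mapsto\B_b$ has degree at most two.

\begin{lemma}\label{null}
For uniform $b$, we have $\E\|\B_b\|_S=O(KN\log^2m)$.
\end{lemma}
{\bf Proof} Let $\psi$ range over the complex unit vectors. Then
$$\|\B_b\|_S=\max_\psi\sum_{e,c}\langle\psi,U_e(b_e+c)\psi\rangle^2.$$
For each $c$, the point $(b_e+c)_e$ is uniform. So it suffices to show that
$$\beta:=\max_\psi\sum_e\langle\psi,U_e\psi\rangle^2,\qquad U_e:=U_e(b_e),$$
has mean $O(N\log^2m)$.

Let $D$ be a fixed density matrix, that is, a Hermitian positive semi-definite matrix of trace one. Its partial trace onto $\Gamma_e$ has Frobenius norm at most one. The $3^Q$ Pauli products on these sites are orthogonal, and have squared Frobenius norm $2^Q$. By Bessel's inequality,
\begin{equation}\label{bessel}
\E(\tr DU_e)^2\le(2/3)^Q\le1/h.
\end{equation}

For $\delta\in(0,1)$, let $\nu(\delta)$ be the maximum over $\psi$ of the number of $e$ with $|\langle\psi,U_e\psi\rangle|\ge\delta$. We replace $\psi$ by a density matrix with a short description, as in the online learning of quantum states \cite{ACHKN18}. Start with $G=0$, and put $D=\exp(G)/\tr\exp(G)$. As long as some $e$ satisfies
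$$|\langle\psi,U_e\psi\rangle-\tr DU_e|>\delta/2,$$
add $\eta U_e$ to $G$, where $\eta=\pm\delta/4$ has the sign of this difference. The potential $\log\tr\exp(G)-\langle\psi,G\psi\rangle$ is nonnegative, and starts at $N\log2$. By the Golden--Thompson inequality and $\exp(\eta U_e)\preceq(1+\eta^2)I+\eta U_e$, each step changes it by at most
$$\eta\left(\tr DU_e-\langle\psi,U_e\psi\rangle\right)+\eta^2\le-\delta^2/16.$$
So the process stops after at most $r=16N/\delta^2$ steps. At the end, $|\langle\psi,U_e\psi\rangle|\ge\delta$ implies $|\tr DU_e|\ge\delta/2$.

There are at most $(2h+1)^r$ lists of at most $r$ signed indices. Fix a list, and condition on $b_e$ for the listed indices. This determines $D$. Let $\xi$ count the unlisted $e$ with $|\tr DU_e|\ge\delta/2$. It is a sum of independent indicators, and its mean is at most $4/\delta^2$ by (\ref{bessel}). Thus, $\E\exp(\xi)\le\exp(7/\delta^2)$. Summing over the lists and using Jensen's inequality, we get
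$$\E\nu(\delta)\le r+r\log(2h+1)+7/\delta^2=O(\delta^{-2}N\log m).$$
The lemma follows from $\beta\le1+\sum_{j=1}^{\lceil\log_4h\rceil}4^{1-j}\nu(2^{-j})$.
\qed

\begin{lemma}\label{planted}
There is a random triple $(b^*,\x^*,\y^*)$ as in Proposition \ref{transfer}, with $n=n_0$, for which always
$$(\y^*)^\top(T_\rho\B)_{b^*}(\x^*)\,\y^*\ge\rho^2h.$$
\end{lemma}
{\bf Proof} Give each site $v$ an independent uniform label $z_v\in\F_3$. Let $z(e)\in\Omega$ list the labels on $\Gamma_e$. Choose $c_1,\cdots,c_h$ independently and uniformly from $C$, and put $b^*_e=z(e)-c_e$.

Consider at most $2d$ indices, and let $e$ be one of them given by Lemma \ref{supports}. Call a site of $\Gamma_e$ private if it lies in no other set of this subfamily. Condition on all labels except the private ones, and on $c_{e'}$ for $e'\ne e$. This fixes $b^*_{e'}$ for the other indices considered. The at most $t$ shared coordinates of $b^*_e$ are uniform, because $c_e$ is $t$-wise uniform. Given $c_e$, its private coordinates are uniform too. By induction, $b^*$ is $2d$-wise uniform.

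The $N$ matrices which act as $\sigma_{z_v}$ at a single site $v$ commute. Fix an orthonormal basis of $\Re^{n_0}$ consisting of their common eigenvectors, and choose $\y^*$ uniformly from it. Then (\ref{iso}) holds. We have $U_e(z(e))\y^*=s_e\y^*$ with $s_e=\pm1$. If $a\ne z(e)$, then $U_e(a)$ anticommutes with one of these $N$ matrices, so $(\y^*)^\top U_e(a)\y^*=0$.

Let $x^*_{e,c_e}=s_e/\sqrt h$, and let the other coordinates of $\x^*$ be zero. For every $b'\in\Omega^h$, we obtain
$$(\y^*)^\top H_{b'}(\x^*)\y^*={\#\{e:b'_e=b^*_e\}\over\sqrt h}.$$
If $b'$ is the noisy copy of $b^*$ in the definition of $T_\rho$, this has mean at least $\rho\sqrt h$. Now use $(\y^*)^\top H^2\y^*\ge((\y^*)^\top H\y^*)^2$ and Jensen's inequality.
\qed

{\bf Proof of Theorem \ref{main}.} If $k>e^m$, the claim follows from $\lambda_\Lambda(\B)\ge\|\B\|_S$. Otherwise, consider the family (\ref{family}), and let
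$$\gamma=\max_b\lambda_\Lambda(\B_b)/\|\B_b\|_S.$$
We claim that $\gamma\ge m^{1-\varepsilon}/\log k$. We may assume that $\gamma\le m$, so that $\lambda_\Lambda(\B_b)\le m^2$ for all $b$. By Proposition \ref{transfer} and Lemmas \ref{null} and \ref{planted},
$$\rho^2h\le\gamma\,\E\|\B_b\|_S+3\le\gamma\cdot O(KN\log^2m)+3.$$
Since $\rho\ge e^{-41}$, there is $c_\varepsilon>0$ such that, for large $m$,
$$\gamma\ge{c_\varepsilon\,m^{1-\varepsilon/2}\over\log^8m\,\log k}\ge{m^{1-\varepsilon}\over\log k}.$$
For a suitable $C_\varepsilon$, condition (\ref{range}) gives $n\ge n_0$. Pad the maximizing tensor with zeros. This does not change its spectral norm. It does not decrease $\lambda_\Lambda$, since a certificate may be restricted to $\y\in\Re^{n_0}$. The proof is complete.
\qed

\section{Lower Bounds for the Nuclear Norm}

We say that $\A\in BQ(m,n)$ passes the test $\Lambda$ if $\langle\A,\W\rangle\ge0$ for every $\Lambda$-certified $\W$. Sums of tensors $\x\circ\y\circ\x\circ\y$ pass every test, and they satisfy $\|\A\|_*=\|M(\A)\|_*$. One may hope that passing a strong test forces these two norms to be close. The dual form of Theorem \ref{main} shows that it does not.

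\begin{corollary}\label{nuclear}
Let $\varepsilon\in(0,1)$, and suppose that (\ref{range}) holds with a sufficiently large $C_\varepsilon$. For every lift $\Lambda$ of size $k$, some $\A\in BQ(m,n)$ passes the test $\Lambda$ and satisfies
$$M(\A)\succeq0,\qquad\|M(\A)\|_*=1,\qquad\|\A\|_*\ge m^{1-\varepsilon}/\log k.$$
\end{corollary}
{\bf Proof} Apply Theorem \ref{main} with $\varepsilon/2$ to $\Lambda'(\x)=\Lambda(\x)\oplus\x\x^\top$, which has size at most $2k$. We get $\B$ with $\|\B\|_S=1$ and $\lambda_{\Lambda'}(\B)>\lambda:=m^{1-\varepsilon}/\log k$. So $\lambda\II-\B$ lies outside the convex cone of $\Lambda'$-certified tensors. By separation, some nonzero $\A$ passes the test $\Lambda'$ and satisfies $\langle\A,\B\rangle\ge\lambda\langle\A,\II\rangle$. Squares of bilinear forms are $\Lambda'$-certified. Hence $M(\A)\succeq0$, and $\langle\A,\II\rangle=\|M(\A)\|_*>0$. Scale this number to one. Then $\|\A\|_*\ge\langle\A,\B\rangle\ge\lambda$.
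\qed

A density matrix on $\mathbb{C}^m\otimes\mathbb{C}^n$ is separable if it is a convex combination of Kronecker products of density matrices. The next corollary also covers finite families of positive maps, by direct sums.

\begin{corollary}
Let $\varepsilon\in(0,1)$, and suppose that (\ref{range}) holds with a sufficiently large $C_\varepsilon$. For every positive linear map $\Phi:\mathbb{C}^{m\times m}\to\mathbb{C}^{k\times k}$, there is a density matrix $D$ on $\mathbb{C}^m\otimes\mathbb{C}^n$ such that $(\Phi\otimes{\rm id})(D)\succeq0$, while $D\preceq\mu D'$ with $D'$ separable forces $\mu\ge m^{1-\varepsilon}/\log k$.
\end{corollary}
{\bf Proof} Let $\Lambda(\x)$ be $\Phi(\x\x^\top)$, written as a real matrix of order $2k$. Take $\A$ and $\B$ from the preceding proof, with $\varepsilon/2$ and $2k$ in place of $\varepsilon$ and $k$. Let $D=M(\A)$. Write $\A=\sum_j\alpha_j\x_j\circ\y_j\circ\x_j\circ\y_j$ with real $\alpha_j$ and unit vectors, see \cite{QHZ19}. As $\Lambda$ is quadratic, every $Z\succeq0$ defines a certified tensor by (\ref{cert}). Hence $\sum_j\alpha_j\Lambda(\x_j)\otimes\y_j\y_j^\top\succeq0$. This is the real form of $(\Phi\otimes{\rm id})(D)$.

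Let $W\succeq0$ be the block matrix $(H_iH_j)_{i,j}$, with $H_i$ as in Theorem \ref{main}. Then $\tr WD=\langle\A,\B\rangle$. At complex unit vectors $\x\otimes\y$, the Hermitian form of $W$ equals $\|\sum_ix_iH_i\y\|_2^2$. This is at most $2$, as we see by splitting $\x$ into its real and imaginary parts. So $2\mu\ge\langle\A,\B\rangle\ge m^{1-\varepsilon/2}/\log(2k)$, which suffices for large $m$.
\qed

These results need $n$ to be much larger than $m$. For the flattening alone, without positivity, a direct construction works in every format.

\begin{theorem}\label{formats}
There is an absolute constant $c>0$ such that, for all $m\le n$, some nonzero $\A\in BQ(m,n)$ satisfies
$$\|\A\|_*\ge c\min\{m,\ m^{1/2}n^{1/4}\}\,\|M(\A)\|_*.$$
\end{theorem}
{\bf Proof} We use a standard consequence of Hoeffding's inequality and a union bound over $1/8$-nets. Suppose that a tensor of order at most four depends linearly on independent random signs, and that its multilinear form has variance at most $v^2$ at unit vectors. Then its squared spectral norm has mean $O(v^2\ell)$, where $\ell$ is the sum of its dimensions.

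We may assume that $m\ge2$. Put $p=\lfloor\min\{m/2,\sqrt{n/2}\}\rfloor$ and $s=\lfloor m/(2p)\rfloor$. Then $m/4\le ps\le m/2$ and $s\le4p$. By the fact above, there are $p\times p$ matrices $U_1,\cdots,U_p$ with entries $\pm p^{-1/2}$ such that $U(\uu)=\sum_iu_iU_i$ has spectral norm $O(\|\uu\|_2)$. Let $W_{ab}$, $1\le a,b\le s$, be independent random sign matrices of order $p^2$. Define $\X\in\Re^{ps\times p^2\times ps\times p^2}$ by
$$\langle\X,\x\circ\y\circ\uu\circ\vv\rangle=\sum_{a,b}\y^\top\left(U(\x_a)\otimes U(\uu_b)\right)W_{ab}\vv,$$
where $\x_a,\uu_b\in\Re^p$ are the blocks of $\x$ and $\uu$. At unit vectors, the variance is
$$\sum_{a,b}\|(U(\x_a)\otimes U(\uu_b))^\top\y\|_2^2=O(1).$$
Thus, $\E\|\X\|_S^2=O(p^2)$, while $\E\|\X\|_F^2=s^2p^6$. Fix a nonzero outcome with $\|\X\|_F\ge c_1sp^2\|\X\|_S$, where $c_1>0$ is absolute.

Consider the flattening of $\X$ whose rows are indexed by modes $1$ and $2$. Its block in position $((i,a),(j,b))$ is $(U_i\otimes I)\cdot(I\otimes U_j)W_{ab}$. For each $a$, these blocks form a matrix of rank at most $p^2$. So the flattening has rank at most $sp^2$. Since $U_i\otimes I$ and $I\otimes U_j$ commute, the same holds when the rows are indexed by modes $3$ and $2$.

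Place modes $1$ and $3$ on disjoint sets of coordinates of $\Re^m$, and modes $2$ and $4$ on disjoint sets of coordinates of $\Re^n$. Let $\A$ be the sum of the four images of $\X$ under the biquadratic symmetries. Then $\|\A\|_F=2\|\X\|_F$, $\|\A\|_S\le4\|\X\|_S$, and $M(\A)$ has rank at most $4sp^2$. Since $\|\A\|_*\ge\|\A\|_F^2/\|\A\|_S$, we have
$${\|\A\|_*\over\|M(\A)\|_*}\ge{\|\A\|_F\over2p\sqrt s\,\|\A\|_S}\ge{c_1\over4}p\sqrt s\ge{c_1\over8}\sqrt{mp}.$$
The choice of $p$ gives the result.
\qed

Thus, the second inequality of (\ref{flat}) has the right order as soon as $n\ge m^2$.

\section{Final Remarks}

Two restrictions of Theorem \ref{main} should be kept in mind. First, $n$ is quasi-polynomial in $m$ even when $k$ is polynomial. Second, the certificates are quadratic in $\y$. This is what allows (\ref{iso}) to remove $n$ from Proposition \ref{transfer}. We make no claim for the full Lasserre hierarchy in $(\x,\y)$, or for general algorithms.

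We do not know the exact form of the factor $m^{o(1)}$ which separates Theorem \ref{main} from Proposition \ref{upper} when $n$ is unrestricted.

For $m=n$, the exponent of the best factor in (\ref{flat}) lies between $3/4$ and $1$. Is Theorem \ref{formats} sharp for $m\le n\le m^2$?

\end{document}
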